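# Sparse FL Below the 1 − α Floor: Minimax Error of Vehicular Training on Higher-Order Smooth and Analytic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse local models help moving vehicles finish a round of federated learning (FL) before they leave coverage, but known convergence bounds keep an error floor proportional to the pruned fraction $1-\alpha$. We propose a mask-extrapolated vehicular FL (MEVFL) scheme. Each vehicle still holds, trains, and uploads at most $s=\alpha d$ of the $d$ weights, while the server combines random masks of different sizes with signed coefficients. We study the squared stationarity error of nonconvex losses over a ball of radius $\delta$, assuming stochastic gradients with bounded second moment, a schedule independent of the training randomness, and bounded revisit times. If the $p$-th derivative is Lipschitz and $2(p-1)\le s\le d-p+1$, the floor falls to $O((1-\alpha)^p)$. We determine it within a factor $C^p$, also for unequal budgets and heterogeneous data. For analytic losses and a common ratio $\alpha\le1/2$, the minimax error after $T$ rounds is $\exp(-\Theta(\min\{s,\ln T/\ln(1/\alpha)\}))$ once $s$ and $T$ are large. If the gradients are bounded and holomorphic on a complex ball of radius $R>\delta$ and $4\le s\le d-2$, the floor is $(\delta/R)^{2s}$ up to a factor polynomial in $s$. The lower bounds cover every algorithm that queries sparse models in the ball, provided that the gradient bounds of the class are not too small.**

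***Index Terms*—Vehicular federated learning, sparse training, error floor, extrapolation, minimax lower bound.**

## I. Introduction

Vehicular federated learning (VFL) trains a shared model on data that stay in the vehicles. A vehicle is connected to a roadside base station only briefly, so it may be unable to deliver a full model. Sparse training addresses this by giving each vehicle a sub-model that fits its connection window.

Tu et al. [1] combined sparse training with vehicle selection in their MAVFL scheme. Their Theorem 1 bounds the average squared gradient norm by an optimization term, terms that depend on the learning rate, and the residual

$$2\epsilon_g^2+\frac{4L^2\delta^2}{KT}\sum_{k=1}^K\sum_{r=1}^T(1-\alpha_k^r).\tag{1}$$

Here $L$ is the smoothness constant, $\delta$ bounds the weights, $\epsilon_g$ bounds the data heterogeneity, and $\alpha_k^r$ is the fraction of weights that vehicle $k$ keeps in round $r$. Longer training does not reduce (1). Other analyses of pruned FL also have a residual of first order in the pruning level [2]–[4].

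Lowering this residual faces two obstacles. *Firstly*, a vehicle evaluates gradients only at sparse points, which can be at distance $\delta\sqrt{1-\alpha}$ from the global model. Averaging such gradients leaves a bias even for quadratic losses [5]. *Secondly*, mobility gives the vehicles unequal budgets. Favoring those with large budgets reduces the pruning error but misrepresents the data.

In this paper, we show that the dependence on $1-\alpha$ changes with the regularity of the loss. For a polynomial loss, the mean gradient under a random mask is a polynomial in the mask size. The server can therefore extrapolate from affordable sizes to the dense model, and we control the error of doing so for nonpolynomial losses. All results concern a bounded weight domain and a schedule independent of the training randomness. Our contributions are the following.

- We design MEVFL and prove a convergence bound for every such schedule (Theorem 1). Under first-order smoothness alone, it removes $2\epsilon_g^2$ from (1) whenever every vehicle uploads between consecutive server updates.
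- For losses with Lipschitz $p$-th derivative, we reduce the floor to $O((1-\alpha)^p)$. We determine the minimax floor within a factor $C^p$ for unequal budgets (Theorem 2).
- For analytic losses and a common budget, we show that the floor is $\mathrm e^{-\Theta(s)}$. It depends on the *number* of retained weights. For $\alpha\le1/2$, the *ratio* determines the rate $T^{-\Theta(1/\ln(1/\alpha))}$ at which the floor is approached (Theorem 3 and Corollary 2).
- For gradients holomorphic on a complex ball, we find the exact exponential rate of the floor (Corollary 2).

The last three results require bounded revisit times and mild range conditions on the budgets. Their lower bounds require the gradient bounds of the class to be not too small.

Section II reviews earlier work, and Section III presents the scheme and its convergence. Section IV formulates the minimax problem, which Section V analyzes. Section VI concludes, and the appendices contain the proofs.

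## II. Related Work

Several works analyze FL with pruned local models. Jiang et al. [2] proved the model divergence bound used in [1]. Zhou et al. [3] allowed arbitrary masks that cover all parameters and obtained a residual proportional to the squared norm of the pruned part. Deng et al. [4] treated random and rolling masks with projection onto a bounded domain, and their residual is linear in the dropping probability. Afzal et al. [6] reduced the masking term through Fisher-based selection. Shulgin and Richtárik [5] characterized an irreducible bias of independent subnetwork training on quadratics.

Other schemes compress gradients [7] or train only part of each layer [8]. They evaluate a dense model on the device, which is excluded here. For irregular participation, Gu et al. [9] stored past updates, and Wang and Ji [10] accumulated updates over windows of rounds. Our stages follow the latter idea, with a mini-batch projected step as in [11].

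Our extrapolation tools have known origins. The closest idea is that of Genans and Scornet [12], who reduce the gradient bias caused by missing data by thinning the data mask further and applying Richardson extrapolation. Polynomial dependence on the mask size is the symmetrization of Minsky and Papert [13]. Sampling from signed combinations is used in quantum error mitigation [14], and Top-KAST [15] computes gradients for some inactive weights. Fractional-power rates from analytic continuation appear in [16], [17], and our logarithmic change of variable follows Barvinok [18]. The lower bounds use the classical hidden-bump method [19] and a rarely informative oracle as in [20].

Unlike these works, we determine how the attainable error of training with sparse models depends on higher-order smoothness and analyticity. We know of no earlier matching bounds for these classes.

## III. Proposed MEVFL Scheme

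### A. Considered Scenario

A server and $K$ vehicles minimize $F=\frac1K\sum_kf_k$ over $\mathcal B=\{w\in\mathbb R^d:\|w\|\le\delta\}$. In [1], bounded weights are assumed. We enforce the bound by the Euclidean projection $\Pi$ onto $\mathcal B$ and measure stationarity by

$$S_F(w)=\min_{z\in\mathcal N(w)}\|\nabla F(w)+z\|.$$

The normal cone $\mathcal N(w)$ is $\{0\}$ in the interior and $\{tw:t\ge0\}$ on the boundary. Thus $S_F(w)=\|\nabla F(w)\|$ unless $\|w\|=\delta$ and $\langle\nabla F(w),w\rangle<0$.

In round $r\le T$, vehicle $k$ has a budget of $s_k^r=\alpha_k^rd\in\{0,\dots,d\}$ weights. We set $s_k^r=0$ if it is not selected or leaves coverage before uploading, in which case its work is discarded. The schedule $(s_k^r)$ is arbitrary but fixed, so it does not react to the sampled masks or data. For an index set $J$, the vector $w_J$ agrees with $w$ on $J$ and is zero elsewhere.

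### B. MEVFL Procedures

A *rule* for a budget $1\le s<d$ consists of integers $h\ge0$ and $u\ge1$ with $h+u\le s$, together with finitely many triples

$$(c_l,j_l,t_l)\in\mathbb R\times\{0,\dots,h\}\times[0,1].$$

Put $n=d-s+h+u$ and $\Lambda=\sum_l|c_l|>0$. The rounds are grouped into $I$ consecutive stages. Throughout stage $i$, the server holds $w=w^{i-1}$, starting from any $w^0\in\mathcal B$.

*1) Vehicle Selection:* The schedule supplies the vehicles and their budgets, and the server assigns a rule to each budget.

*2) Model Sparsification:* Let the pool $\mathcal P$ contain the $n$ coordinates of $w$ of smallest magnitude, and let the core $\mathcal C$ be its complement. For each vehicle and round, the server draws $l$ with probability $|c_l|/\Lambda$. It then draws independent uniform subsets $J,U\subseteq\mathcal P$ of sizes $j_l$ and $u$.

*3) Model Distribution:* The vehicle receives $x^0=w_{\mathcal C}+t_lw_J\in\mathcal B$ and the mask $m$ of $\mathcal C\cup J\cup U$. This mask has at most $s$ ones.

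*4) Local Training:* With stochastic gradients $g^e$ of $f_k$ at $x^e$, the vehicle computes

$$x^{e+1}=\Pi(x^e-\eta\,m\odot g^e),\qquad e=0,\dots,E-1.$$

All local iterates are supported on the mask.

*5) Model Uploading:* The vehicle sends $y=\frac1E\sum_em\odot g^e$. The server converts it to

$$Y=\Lambda\,\mathrm{sgn}(c_l)\Big(y_{\mathcal C}+\frac nu\,y_U\Big).\tag{2}$$

If $s=d$, we simply use $x^0=w$, the full mask, and $Y=y$.

*6) Model Aggregation:* At the end of stage $i$, the server retains $N_{k,i}$ uploads of vehicle $k$ and forms their mean $\bar Y_{k,i}$, which is zero if $N_{k,i}=0$. It picks $\lambda^i$ in the probability simplex and sets

$$w^i=\Pi\Big(w^{i-1}-\frac1{3L}\sum_k\lambda_k^i\bar Y_{k,i}\Big).\tag{3}$$

The retained uploads and $\lambda^i$ may depend only on the schedule and the problem constants. The output $\hat w$ is uniform on $w^1,\dots,w^I$.

### C. Convergence Analysis

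The following assumptions hold throughout. They parallel those of [1], with smoothness imposed on each local loss as in [3], [4].

*Assumption 1:* Each $\nabla f_k$ is $L$-Lipschitz on $\mathcal B$.

*Assumption 2:* Stochastic gradients use fresh independent samples. At every point of $\mathcal B$, they are unbiased and have second moment at most $G^2$.

*Assumption 3:* $\frac1K\sum_k\|\nabla f_k(w)-\nabla F(w)\|^2\le\epsilon_g^2$ on $\mathcal B$.

The next three conditions are used only where named.

- *Condition $\mathsf S_p$:* Each $\nabla^pf_k$ is $L_p$-Lipschitz on $\mathcal B$ in operator norm, where $L_p>0$. We take $L_1=L$, so $\mathsf S_1$ is Assumption 1.
- *Condition $\mathsf A_\rho$, $0<\rho\le\delta$:* Each $\nabla f_k$ extends holomorphically to $\{z\in\mathbb C^d:\mathrm{dist}(z,\mathcal B)<\rho\}$, with norm at most $M$.
- *Condition $\mathsf H_R$, $R>\delta$:* The same holds on $\{z\in\mathbb C^d:\|z\|<R\}$.

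By compactness, losses that are real analytic on $\mathbb R^d$ satisfy $\mathsf A_\rho$ for some $\rho$ and $M$. Examples are the squared and cross-entropy losses of tanh, softplus, or GELU networks on finite datasets.

The *gain* of a rule is $W=\Lambda n/u$. A rule has *bias at most $B$* if, for all $k$ and $w\in\mathcal B$,

$$\Big\|\sum_lc_l\,\mathbb E_{|J|=j_l}\nabla f_k(w_{\mathcal C}+t_lw_J)-\nabla f_k(w)\Big\|\le B.\tag{4}$$

For $s=d$, we have $B=0$ and $W=1$.

*Lemma 1:* Let $1\le s<d$, $\alpha=s/d$, and $\delta_\alpha=\delta\sqrt{1-\alpha}$. There are explicit rules with the following properties.

(a) Without further conditions, $B=\sqrt2L\delta_\alpha$ and $W\le2/\alpha$.

(b) Under $\mathsf S_p$, with $p\ge2$ and $2(p-1)\le s\le d-p+1$,

$$B=2L_p(\sqrt3\,\delta_\alpha)^p/p!,\qquad W\le(180/\alpha)^{p^2}.$$

(c) Under $\mathsf A_\rho$, for every integer $1\le q\le s/4$, we have $B=(2M/\mu)\mathrm e^{-\mu q/2}$ and $W\le\Gamma^q$, where

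$$\mu=\frac{\mathrm e-1}{\mathrm e^{1+2\delta/\rho}-1},\qquad\Gamma=\frac{(33/\alpha)^6}{\mu}.\tag{5}$$

(d) Under $\mathsf H_R$, with $s\ge2$, we have $B=2M(\delta/R)^s/(1-\delta/R)$, and $W$ depends only on $s$ and $d$.

*Proof:* See Appendix A. □

Let $B_{k,i}$ be the mean bias bound of the retained uploads of vehicle $k$ in stage $i$, with $B_{k,i}=G$ if there are none. Put $\Delta=F(w^0)-\min_{\mathcal B}F\le2G\delta$. For $b\in[0,\infty)^K$, define

$$\Psi(\lambda,b)=\sum_k\lambda_kb_k+\epsilon_g\sqrt K\,\|\lambda-\mathbf 1/K\|,\qquad\Phi(b)=\min_\lambda\Psi(\lambda,b),$$

where the minimum is over the simplex.

*Theorem 1:* For every schedule, if all gains are at most $W$, then MEVFL satisfies

$$\mathbb E S_F(\hat w)^2\le\frac{6L\Delta}I+\frac1I\sum_{i=1}^I\Big[\frac43\Psi(\lambda^i,B_{\cdot,i})^2+\frac65W^2G^2\!\!\sum_{k:N_{k,i}>0}\!\frac{(\lambda_k^i)^2}{N_{k,i}}\Big]+3\big(WL\eta(E-1)G\big)^2.\tag{6}$$

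*Proof:* See Appendix B. □

*Remark 1:* Suppose that every vehicle uploads in every stage. Use rule (a) and uniform weights, and retain the uploads of vehicle $k$ that have its largest delivered ratio $\alpha_{k,i}$ in stage $i$. By Jensen's inequality, the term containing $\Psi$ is at most

$$\frac{8L^2\delta^2}{3KI}\sum_{k,i}(1-\alpha_{k,i}).$$

Compared with (1), the heterogeneity term is absent, the constant is smaller, and only the best ratio of each stage counts.

*Remark 2:* A change of procedure is needed to benefit from regularity. Take a single layer, $f_k(w)=\frac L2\|w-(0,\dots,0,\delta)\|^2$, exact gradients, and $w^0=0$. If all ratios are below one, the prefix masks of [1] never train the last coordinate. Hence $\|\nabla F\|^2$ stays at $L^2\delta^2$ on this quadratic.

*Remark 3:* The simplest extrapolating rule has the triples $(1-n/h,0,1)$ and $(n/h,h,1)$. It has zero bias on every quadratic, because $\mathbb Ew_J=(h/n)w_{\mathcal P}$ when $|J|=h$. Rules (b)–(d) extend this cancellation to higher orders.

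We say that a schedule has *profile* $(s_1,\dots,s_K)$ and *revisit time* $\tau$ if, for each $k$, we always have $s_k^r\le s_k$, with equality at least once in any $\tau$ consecutive rounds.

*Corollary 1:* For such a schedule, choose for each $s_k>0$ a rule with bias at most $B_k$ and gain at most $W$. Put $B_k=G$ if $s_k=0$. Let $T\ge\tau$, $I=\lfloor\sqrt{T/\tau}\rfloor$, and $\eta\le1/(LE\sqrt I)$. Use stages of $I\tau$ rounds, retain the uploads at budget $s_k$, and let each $\lambda^i$ attain $\Phi(B)$. Then

$$\mathbb ES_F(\hat w)^2\le\frac43\Phi(B)^2+\frac{12LG\delta+5W^2G^2}I.\tag{7}$$

*Proof:* In (6), we have $N_{k,i}\ge I$ whenever $s_k>0$, and $\sum_k(\lambda_k^i)^2\le1$. The last term is at most $3W^2G^2/I$. □

## IV. Oracle Model and Problem Formulation

### A. Sparse Oracle Model

We compare MEVFL with all algorithms of the following kind. In round $r$, each vehicle with $s_k^r>0$ answers at most $E$ stochastic gradient queries. Each query is a point of $\mathcal B$ with at most $s_k^r$ nonzero entries. The algorithm may be randomized, sees all $d$ coordinates of each answer at once, and may output any point $\hat w\in\mathcal B$. MEVFL belongs to this class.

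### B. Problem Formulation

Fix a schedule with profile $(s_k)$ and revisit time $\tau$, one regularity condition, and all constants. The minimax error is

$$\mathcal E_T=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb ES_F(\hat w)^2.$$

An instance consists of losses and gradient oracles that satisfy Assumptions 1–3 and the chosen condition. Since $\mathcal E_T$ is nonincreasing, the *minimax floor* $\mathcal E_\infty=\lim_T\mathcal E_T$ exists. MEVFL attains every upper bound below.

## V. Minimax Analysis

### A. Losses of Finite Smoothness

Put $\delta_k=\delta\sqrt{1-s_k/d}$ and

$$\beta_k=\min\{L\delta_k,\ L_p\delta_k^p/p!\}\ \text{ if }s_k>0,\qquad\beta_k=G\ \text{ if }s_k=0.$$

*Theorem 2:* Assume $\mathsf S_p$ with $p\ge1$. Suppose that each $s_k$ equals $0$ or $d$, or satisfies $2(p-1)\le s_k\le d-p+1$. Then, for $T\ge\tau$,

$$\mathcal E_T\le6\cdot3^p\,\Phi(\beta)^2+O(\sqrt{\tau/T}),\tag{8}$$

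where the hidden constant depends only on $L,G,\delta,p$, and the smallest positive ratio $s_k/d$. If $G\ge2L\delta$, then for every $T$,

$$\mathcal E_T\ge10^{-7}\,400^{-p}\,\Phi(\beta)^2.\tag{9}$$

The lower bound holds even for convex losses with exact gradients.

*Proof:* See Appendix C. □

*Remark 4:* For a common ratio $\alpha>0$, the minimax floor is therefore, within a factor $C^p$ with $C$ absolute,

$$\min\Big\{L^2\delta^2(1-\alpha),\ \frac{L_p^2\delta^{2p}(1-\alpha)^p}{(p!)^2}\Big\}.$$

The case $p=1$ shows that the order $1-\alpha$ cannot be improved without more regularity. A Lipschitz Hessian already gives $(1-\alpha)^2$.

*Remark 5:* Heterogeneity and pruning are added in (1), whereas $\Phi$ trades one against the other. For example,

$$\Phi(\beta)\le\min\Big\{\frac1K\sum_k\beta_k,\ \min_k\beta_k+\epsilon_g\sqrt{K-1}\Big\}.$$

### B. Analytic Losses

*Theorem 3:* Let $s_k=s=\alpha d$ for all $k$, with $4\le s\le d-2$.

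(a) Assume $\mathsf A_\rho$ and $I=\lfloor\sqrt{T/\tau}\rfloor\ge\Gamma^3$, with $\mu$ and $\Gamma$ as in (5). Then

$$\mathcal E_T\le\Big(12LG\delta+5G^2+\frac{6M^2}{\mu^2}\Big)\mathrm e^{-\mu q},\qquad q=\Big\lfloor\min\Big\{\frac s4,\frac{\ln I}{3\ln\Gamma}\Big\}\Big\rfloor.$$

(b) Under $\mathsf H_R$,

$$\mathcal E_\infty\le\frac{6M^2}{(1-\delta/R)^2}\Big(\frac\delta R\Big)^{2s}.$$

(c) Assume $\mathsf H_R$, or assume $\mathsf A_\rho$ and put $R=\delta+\rho$. Let $G\ge2L\delta$, $M\ge LR$, and $c_0=\frac L4\min\{\delta,R-\delta\}$. Then, for every $T\ge1$,

$$\mathcal E_T\ge\frac{c_0^2}{750(q+1)^4}\Big(\frac\delta R\Big)^{2q},\qquad q=\min\Big\{s+1,\Big\lceil\frac{\ln(2KET)}{\ln(1/\alpha)}\Big\rceil\Big\}.$$

*Proof:* See Appendix D. □

*Corollary 2:* Suppose that the hypotheses of Theorem 3(c) hold.

(i) Under $\mathsf A_\rho$, there are positive constants $c,C,Q_0$, depending only on $L,G,M,\delta,\rho$, with the following property. If $\alpha\le1/2$, $T\ge\max\{\tau^2,2KE\}$, and $Q=\min\{s,\ln T/\ln(1/\alpha)\}\ge Q_0$, then

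$$\mathrm e^{-CQ}\le\mathcal E_T\le\mathrm e^{-cQ}.$$

Moreover, $\mathrm e^{-Cs}\le\mathcal E_\infty\le\mathrm e^{-cs}$ whenever $Q_0\le s\le d-2$.

(ii) Under $\mathsf H_R$, uniformly in $d\ge s+2$,

$$\ln\mathcal E_\infty=-2s\ln(R/\delta)+O(\ln s).$$

*Proof:* For $\alpha\le1/2$, we have $\ln\Gamma=O(\ln(1/\alpha))$. Also $T\ge2^{Q_0}$ and $I\ge\lfloor T^{1/4}\rfloor$, so $\ln I\ge\frac15\ln T$ when $Q_0$ is large. Thus part (a) applies with $q=\Omega(Q)$. In part (c), $q\le2Q+1$. Increasing $Q_0$ absorbs the prefactors. For the two statements about floors, let $T\to\infty$ in (a) and (c), and use (b). □

*Remark 6:* Within a fixed analytic class, keeping one tenth of the weights gives a floor exponentially small in $d$. The corresponding term of (1) equals $3.6L^2\delta^2$ for all $d$.

### C. Cost and Limitations

A vehicle performs $E$ masked steps and uploads at most $s$ values, as in [1]. Extrapolation is paid for in variance, through the gain $W$. We do not claim that the transient term in (8) is optimal, and the exponents in Corollary 2(i) match only up to constants that depend on the class.

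The number $\mu$ is exponentially small in $\delta/\rho$, and for a particular network $\rho$ and $M$ may worsen with its size. High-order rules may therefore need impractically many rounds. ReLU losses are not covered, and we report no simulations.

## VI. Conclusion

We have presented a sparse VFL scheme that extrapolates over mask sizes. On a bounded domain with bounded revisit times, it replaces the floor of order $1-\alpha$ by one of order $(1-\alpha)^p$ under $p$-th order smoothness, and by $\mathrm e^{-\Theta(s)}$ under analyticity. Under the stated range conditions, lower bounds for all sparse-query algorithms match both orders. Optimal gains and schedules that react to the training noise remain open.

## Appendix A: Proof of Lemma 1

Write $g=\nabla f_k$ and $v=w_{\mathcal P}$. The pool contains the $n$ smallest coordinates, so

$$\|v\|^2\le\delta^2n/d.\tag{10}$$

*1) Interpolation weights.* Let $q\ge1$. Consider the nodes $0,a,\dots,qa$ and a target $y\ge qa>0$. The $i$-th Lagrange weight has modulus at most $(y/a)^q/(i!(q-i)!)$. The moduli therefore sum to at most

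$$\frac{(2y/a)^q}{q!}\le\Big(\frac{2\mathrm ey}{qa}\Big)^q.\tag{11}$$

*2) Extrapolation in the mask size.* Let $1\le q\le h$, and let $P$ be a polynomial map of degree at most $q$. Then $P(w_{\mathcal C}+tw_J)$ is a multilinear polynomial of degree at most $q$ in the indicators of $J$. For uniform $J$ of size $j$, a product of $b$ distinct indicators has mean

$$\frac{j(j-1)\cdots(j-b+1)}{n(n-1)\cdots(n-b+1)}.$$

Hence $\mathbb E_{|J|=j}P(w_{\mathcal C}+tw_J)$ is a polynomial in $j$ of degree at most $q$. Its value at $j=n$ is $P(w_{\mathcal C}+tv)$.

Let $a_0,\dots,a_q$ be the Lagrange weights for the nodes $j_i=i\lfloor h/q\rfloor$ and the target $n$. Define

$$\mathcal T_qg(t)=\sum_ia_i\,\mathbb E_{|J|=j_i}\,g(w_{\mathcal C}+tw_J).$$

Since $q\lfloor h/q\rfloor\ge h/2$, for any $A\ge4\mathrm en/h$ we obtain

$$\mathcal T_qP(t)=P(w_{\mathcal C}+tv),\qquad\sum_i|a_i|\le A^q.\tag{12}$$

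*3) Extrapolation in the scale.* Suppose that some $P$ of degree at most $q$ satisfies

$$\|g(x)-P(x)\|\le D\|x-w_{\mathcal C}\|^{q+1}\quad\text{on }\mathcal B.\tag{13}$$

Put $t_*=(2\mathrm eA)^{-q}$. Let $b_0,\dots,b_q$ be the Lagrange weights for the nodes $t_l=lt_*/q$ and the target $1$. Use the triples $(a_ib_l,j_i,t_l)$. By (11) and (12),

$$\Lambda\le(2\mathrm eA/t_*)^q=(2\mathrm eA)^{q(q+1)},\qquad\sum_lb_l\mathcal T_qP(t_l)=P(w).$$

Every starting point is within $t_*\|v\|$ of $w_{\mathcal C}$. Applying (13) at these points and at $w$ bounds the bias by

$$D\|v\|^{q+1}(1+\Lambda t_*^{q+1})\le2D\|v\|^{q+1}.\tag{14}$$

*4) Part (a).* Take $h=0$, $u=\min\{s,d-s\}$, and the single triple $(1,0,0)$. Then $n\le2(d-s)$ and $n/u\le2/\alpha$. By (10), the bias is at most $L\|v\|\le\sqrt2L\delta_\alpha$.

*5) Part (b).* Take $q=p-1$ and $h=u=\min\{d-s,\lfloor s/2\rfloor\}\ge q$. Then $n\le3(d-s)$. Either $n/h=3$ or $h\ge s/3$, so $n/h\le3/\alpha$ and we may take $A=33/\alpha$.

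Taylor's theorem at $w_{\mathcal C}$ gives (13) with $D=L_p/p!$. The bias bound follows from (10) and (14). Finally, $W\le(3/\alpha)(180/\alpha)^{p(p-1)}\le(180/\alpha)^{p^2}$.

*6) Part (d).* Take $h=q=s-1$, $u=1$, and $A=4\mathrm ed/h$. Then $n=d$ and $w_{\mathcal C}=0$. Cauchy's estimate for $\zeta\mapsto g(\zeta x)$ bounds the degree-$j$ Taylor term by $M(\|x\|/R)^j$. Summing over $j\ge s$ gives (13) with $D=MR^{-s}/(1-\delta/R)$. Now apply (14).

*7) Part (c).* Here the Taylor series at $w_{\mathcal C}$ may diverge at $w$, so we continue analytically along the segment between them. Take $h=u=\lfloor s/2\rfloor\ge2q$ and $A=33/\alpha$. Put $\varepsilon=\rho/\delta\le1$ and

$$\psi(\zeta)=-\frac\varepsilon2\log(1-\kappa\zeta),\qquad\kappa=1-\mathrm e^{-1-2/\varepsilon}.$$

By (5), $\mu<1/10$ and $\psi(1-\mu)=1$. For $|\zeta|\le1$, the number $1-\kappa\zeta$ has positive real part and modulus in $[1-\kappa,2]$. Therefore

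$$-\varepsilon/2\le\mathrm{Re}\,\psi\le1+\varepsilon/2,\qquad|\mathrm{Im}\,\psi|\le\pi\varepsilon/4,$$

and $\psi(\zeta)$ is at distance less than $\varepsilon$ from $[0,1]$. The segment from $w_{\mathcal C}$ to $w$ lies in $\mathcal B$, and $\|v\|\le\delta$. Thus $H(\zeta)=g(w_{\mathcal C}+\psi(\zeta)v)$ is holomorphic near the closed unit disc, with $\|H\|\le M$ and $H(1-\mu)=g(w)$.

Put $\zeta_*=\mu/(6A^2)$. Let $b_0,\dots,b_q$ be the Lagrange weights for the nodes $\zeta_l=l\zeta_*/q$ and the target $1-\mu$. By (11), $\sum_l|b_l|\le(2\mathrm e/\zeta_*)^q$. With $\omega(z)=\prod_l(z-\zeta_l)$, Hermite's remainder formula reads

$$g(w)-\sum_lb_lH(\zeta_l)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{\omega(1-\mu)\,H(z)}{\omega(z)\,(z-1+\mu)}\,dz.$$

Since $\zeta_*\le\mu/2$ and $1-\mu\le(1-\mu/2)^2$, its norm is at most

$$\frac M\mu\Big(\frac{1-\mu}{1-\zeta_*}\Big)^{q+1}\le\frac M\mu\,\mathrm e^{-\mu q/2}.\tag{15}$$

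It remains to obtain $H(\zeta_l)$ from sparse points. Let $t_l=\psi(\zeta_l)$, which lies in $[0,\varepsilon\zeta_*]$ because $-\ln(1-x)\le2x$ on $[0,1/2]$. Use the triples $(a_ib_l,j_i,t_l)$, where $a_i$ and $j_i$ now belong to $\mathcal T_{2q}$.

All points $w_{\mathcal C}+t_lw_J$, including those with $J=\mathcal P$, are within $\rho\zeta_*$ of $w_{\mathcal C}$. At such points, Cauchy's estimate bounds the Taylor remainder of degree $2q$ by $M\zeta_*^{2q+1}/(1-\zeta_*)\le M\zeta_*^{2q}$. By (12),

$$\|\mathcal T_{2q}g(t_l)-H(\zeta_l)\|\le2M(A\zeta_*)^{2q}.$$

Weighting by $|b_l|$ and summing gives at most $2M(2\mathrm eA^2\zeta_*)^q\le2M\mu^q\le(M/\mu)\mathrm e^{-\mu q/2}$. Adding (15) proves the bias bound. Finally, $\Lambda\le A^{2q}(12\mathrm eA^2/\mu)^q\le(A^5/\mu)^q$ and $n/u\le A$, so $W\le\Gamma^q$. □

## Appendix B: Proof of Theorem 1

*1) One server step.* Write $w=w^{i-1}$, $w^+=w^i$, and $\hat g=\sum_k\lambda_k^i\bar Y_{k,i}$. Put $a=3L(w-w^+)$. Optimality of the projection gives $z=a-\hat g\in\mathcal N(w^+)$, and hence $\langle z,a\rangle\le0$. Let $b=\nabla F(w^+)+z$, so that $S_F(w^+)\le\|b\|$. Smoothness at $w^+$ yields

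$$6L\big(F(w)-F(w^+)\big)\ge2\langle b,a\rangle-\tfrac13\|a\|^2=\|b\|^2+\tfrac23\|a\|^2-\|b-a\|^2.$$

Let $\xi=\hat g-\nabla F(w)$. Since $b-a=\nabla F(w^+)-\hat g$,

$$\|b-a\|^2\le(\|\xi\|+\|a\|/3)^2\le\tfrac65\|\xi\|^2+\tfrac23\|a\|^2.$$

Consequently,

$$S_F(w^+)^2\le6L\big(F(w)-F(w^+)\big)+\tfrac65\|\xi\|^2.\tag{16}$$

*2) One upload.* Condition on the history before the stage. Given $l$ and $U$, the map $y\mapsto Y$ in (2) is linear with norm at most $W$, and it reads only coordinates inside the mask. Thus $\mathbb E\|Y\|^2\le W^2G^2$.

In $\mathbb EY$, unbiasedness lets us replace $g^e$ by $\nabla f_k(x^e)$. The projection is nonexpansive, so $\mathbb E\|x^e-x^0\|\le\eta eG$. Replacing each $x^e$ by $x^0$ therefore changes $\mathbb EY$ by at most

$$D_0=WL\eta(E-1)G/2.$$

The set $U$ is independent of $(l,J)$ and contains each pool coordinate with probability $u/n$. After both replacements, the mean is thus the sum in (4). Hence $\|\mathbb EY-\nabla f_k(w)\|\le B+D_0$.

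*3) Aggregation.* A vehicle with no retained upload has bias $\|\nabla f_k(w)\|\le G$. Also,

$$\sum_k\lambda_k\nabla f_k-\nabla F=\sum_k(\lambda_k-1/K)(\nabla f_k-\nabla F),$$

which has norm at most $\epsilon_g\sqrt K\|\lambda-\mathbf 1/K\|$. Therefore $\|\mathbb E\xi\|\le\Psi+D_0$, where $\Psi=\Psi(\lambda^i,B_{\cdot,i})$. The uploads are conditionally independent, so

$$\mathbb E\|\xi\|^2\le\tfrac{10}9\Psi^2+10D_0^2+W^2G^2\sum_{k:N_{k,i}>0}(\lambda_k^i)^2/N_{k,i}.$$

Substituting into (16) and averaging over the stages proves (6). □

## Appendix C: Proof of Theorem 2

*1) Upper bound.* For $0<s_k<d$, use rule (a) if $\beta_k=L\delta_k$ and rule (b) otherwise. Then $B_k\le2\cdot3^{p/2}\beta_k$ for all $k$. The function $\Phi$ is monotone, and $\Phi(tb)\le t\Phi(b)$ for $t\ge1$. Thus (7) gives (8).

*2) A separation lemma.* For $0<\nu\le1/2$, put

$$w^*=(1-\nu)\delta\,\mathbf 1/\sqrt d,\qquad f_0(x)=\tfrac L4\|x-w^*\|^2.$$

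*Lemma 2:* Let $\nabla\varphi$ be $L/2$-Lipschitz on $\mathcal B$, and let $F^\pm=f_0\pm\varphi$. For every $x\in\mathcal B$,

$$\max_\pm S_{F^\pm}(x)\ge\nu\|\nabla\varphi(w^*)\|/5.$$

*Proof:* Let $\gamma=\|\nabla\varphi(w^*)\|$. We have $\|\nabla\varphi(x)\|\ge\gamma-\frac L2\|x-w^*\|=\gamma-\|\nabla f_0(x)\|$. For interior $x$, it follows that

$$\max_\pm S_{F^\pm}(x)\ge\max\{\|\nabla f_0(x)\|,\|\nabla\varphi(x)\|\}\ge\gamma/2.$$

For $\|x\|=\delta$, choose the sign with $\pm\langle\nabla\varphi(x),x\rangle\ge0$. Then $\langle\nabla F^\pm(x),x\rangle\ge\nu L\delta^2/2$. Hence $S:=S_{F^\pm}(x)=\|\nabla F^\pm(x)\|\ge\nu L\delta/2$. By smoothness, $\gamma=\|\nabla F^\pm(w^*)\|\le S+2L\delta\le5S/\nu$. □

*3) Amplitudes.* Let $\mathcal Z=\{z\in\mathbb R^K:\sum_kz_k=0,\ \|z\|\le\epsilon_g\sqrt K\}$. By the bilinear minimax theorem,

$$\Phi(\beta)=\min_\lambda\max_{z\in\mathcal Z}\langle\lambda,\beta-z\rangle=\max_{z\in\mathcal Z}\min_k(\beta_k-z_k).$$

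Take a maximizer $z$ and put $c_k=\max\{\Phi(\beta)+z_k,0\}$. Then $0\le c_k\le\beta_k$, and the mean $\bar c$ is at least $\Phi(\beta)$. Taking positive parts does not increase pairwise distances, so

$$\frac1{2K^2}\sum_{k,l}(c_k-c_l)^2\le\epsilon_g^2.\tag{17}$$

*4) Bumps.* Take $\nu=1/2$. Define $\chi(y)=y_1\max\{1-\|y\|^2,0\}^{p+2}$ on $\mathbb R^d$. This function is $C^{p+1}$, vanishes with its derivatives up to order $p+1$ for $\|y\|\ge1$, and satisfies $\|\nabla\chi(0)\|=1$.

On the complex ball of radius $2$, the polynomial $y_1(1-\sum_iy_i^2)^{p+2}$ has modulus at most $V=2\cdot5^{p+2}$. Cauchy's estimate bounds its $j$-th derivative along a real unit vector, at any point of the real unit ball, by $j!V$. By Banach's theorem, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Thus $\|\nabla^j\chi\|\le j!V$ for $j\le p+1$.

Let $a=1/(2\cdot4^pV)=1/(100\cdot20^p)$. Put $\varphi_0=0$ and, for $c>0$,

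$$\varrho(c)=\tfrac12\max\{c/L,\ (p!\,c/L_p)^{1/p}\},\qquad\varphi_c(x)=a\,c\,\varrho(c)\,\chi\Big(\frac{x-w^*}{\varrho(c)}\Big).$$

The derivative bounds give

$$\|\nabla\varphi_c\|\le c/8,\qquad\|\nabla^2\varphi_c\|\le4aVL\le L/2,\qquad\|\nabla^{p+1}\varphi_c\|\le(p+1)2^paVL_p\le L_p/2.$$

With $y=(x-w^*)/\varrho(c)$, for all but at most one $c>0$,

$$\partial_c\nabla\varphi_c(x)=a\Big(\nabla\chi(y)-\frac{c\varrho'(c)}{\varrho(c)}\nabla^2\chi(y)\,y\Big).$$

Here $c\varrho'/\varrho\in\{1,1/p\}$, so the norm is at most $3aV\le1$. By continuity, $c\mapsto\nabla\varphi_c(x)$ is $1$-Lipschitz on $[0,\infty)$.

*5) Two instances.* Let $f_k^\pm=f_0\pm\varphi_{c_k}$, with exact gradients. These losses are convex and satisfy Assumption 1 and $\mathsf S_p$. Since $c_k\le\beta_k\le G$, their gradients have norm at most $L\delta+G/8\le G$. Assumption 3 follows from (17), the Lipschitz dependence on $c$, and the expression of a variance through pairwise distances.

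A point with at most $s_k$ nonzero entries is at distance at least $\delta_k/2$ from $w^*$. If $s_k>0$ and $c_k>0$, then $c_k\le\beta_k$ gives $\varrho(c_k)\le\delta_k/2$. Every permitted query therefore returns $\nabla f_0$, and the output has the same law in both instances.

Apply Lemma 2 to $\varphi=\frac1K\sum_k\varphi_{c_k}$, for which $\|\nabla\varphi(w^*)\|=a\bar c$. Averaging over the two signs gives $\mathcal E_T\ge\frac12(a\Phi(\beta)/10)^2$, which implies (9). □

## Appendix D: Proof of Theorem 3

*1) Upper bounds.* When all biases equal $B$, we have $\Phi=B$. For (a), use Lemma 1(c) in (7). The choice of $q$ gives $1\le q\le s/4$ and $I\ge\Gamma^{3q}$. Hence both $1/I$ and $W^2/I$ are at most $\Gamma^{-q}\le\mathrm e^{-\mu q}$. For (b), use Lemma 1(d) in (7) and let $T\to\infty$.

*2) A polynomial that is small on sparse points.* Condition $\mathsf H_{\delta+\rho}$ implies $\mathsf A_\rho$, so it suffices to prove (c) under $\mathsf H_R$. Take $q$ as in (c), so that $1\le q\le d-1$. Let $\sigma_j$ be the $j$-th elementary symmetric polynomial in $d$ variables.

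Suppose that $z\in\mathbb C^d$ has at most $b$ nonzero entries, where $1\le b\le d$. Maclaurin's inequality and the Cauchy–Schwarz inequality give

$$|\partial_i\sigma_{q+1}(z)|\le\sigma_q(|z_1|,\dots,|z_d|)\le\binom bq\Big(\frac{\|z\|}{\sqrt b}\Big)^q,$$

where the right side is zero if $b<q$. Define

$$\varphi=\frac{c_0\,d^{q/2}}{\sqrt d\,\binom dq R^q}\,\sigma_{q+1}.$$

Since $\binom bq\le(b/d)^q\binom dq$, such points satisfy

$$\|\nabla\varphi(z)\|\le c_0(b/d)^{q/2}(\|z\|/R)^q,\qquad\nabla\varphi(z)=0\ \text{ if }b<q.\tag{18}$$

With $b=d$, this gives $\|\nabla\varphi\|\le c_0$ on the complex ball of radius $R$. Cauchy's estimate then gives $\|\nabla^2\varphi\|\le c_0/(R-\delta)\le L/4$ on $\mathcal B$.

Take $w^*$ and $f_0$ from Appendix C with $\nu=1/(q+1)$. Using $d\ge q+1$ and $(1-\nu)^q\ge1/\mathrm e$, we obtain

$$\|\nabla\varphi(w^*)\|=c_0\Big(1-\frac qd\Big)\Big(\frac{(1-\nu)\delta}R\Big)^q\ge\frac{c_0}{\mathrm e(q+1)}\Big(\frac\delta R\Big)^q.\tag{19}$$

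*3) Two instances.* Give every vehicle the loss $F^\pm=f_0\pm\varphi$. Assumptions 1 and 3 hold. On the complex ball, $\|\nabla F^\pm\|\le\frac L2(R+\delta)+c_0\le LR\le M$, so $\mathsf H_R$ holds.

For $x\in\mathcal B$, put $\theta(x)=\|\nabla\varphi(x)\|^2/c_0^2\le1$. At each call, the oracle draws a fresh uniform variable $\xi\in[0,1]$. It returns $\nabla f_0(x)\pm\nabla\varphi(x)/\theta(x)$ if $\xi<\theta(x)$, and $\nabla f_0(x)$ otherwise. This oracle is unbiased, and its root second moment is at most $L\delta+c_0\le G$.

*4) Indistinguishability.* Consider any permitted query $x$. If $q=s+1$, then $\theta(x)=0$ by (18). Otherwise, $\theta(x)\le\alpha^q\le1/(2KET)$.

Run both instances with the same algorithmic randomness and the same uniform variables. There are at most $KET$ calls. With probability at least $1/2$, none of the uniform variables is below $1/(2KET)$, and the two runs then have the same output. Lemma 2 and (19) give

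$$\mathcal E_T\ge\frac12\cdot\frac12\Big(\frac{c_0(\delta/R)^q}{5\mathrm e(q+1)^2}\Big)^2.$$

Since $100\mathrm e^2<750$, part (c) follows. □
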